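# A Letter on Window Lengths for Spectral-Radius Monitoring of Gradient Learning

Claude

*Autonomous unpublished manuscript*

*Abstract* — This letter determines which window lengths, and how many, let spectral radii reveal the true growth exponent of a time-variant weight-update system with $d$ states. For ergodic systems, the normalized log-spectral radius almost surely has a limit distribution over the window lengths. The density $D$ of the lengths that reveal the true exponent satisfies $\mathbb E[1/D]\le rd$, where $r$ is the multiplicity of that exponent. Equality occurs even with $r=d/2$. Further, $d^2$ simultaneous lengths suffice asymptotically for every bounded system, and a quadratic number is necessary. A prescribed set of lengths works for all ergodic systems exactly when it is a set of recurrence.

## I. Introduction

GRADIENT learning of in-parameter-linear nonlinear neural architectures (IPLNAs) is a linear time-variant system. Bukovsky et al. [1] recommend watching the spectral radius of its local matrix of dynamics (LMD). They also relax their norm condition to products of LMDs over a sliding window, whose length is left to the user.

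Windows are indeed needed, because a single-sample LMD $\mathbf I-\eta\,\mathbf g\mathbf g^T$ has the eigenvalue 1 whenever there are two or more weights. However, the spectral radius of a product can be far below its norm. Hence the question: *for which window lengths does the spectral radius tell the truth?*

The closest earlier results are:

- the Berger–Wang formula [2] and its quantitative versions [3], which maximize over all products of the given matrices, including products that never occur during learning;
- the theorem of Avila and Bochi [4] for $SL(2,\mathbb R)$, and of Morris [5] in general, that the *upper limit* of the normalized log-spectral radii of an ergodic product is its Lyapunov exponent, although the limit may not exist;
- the inequality of Oregón-Reyes [6], which reproves that theorem using consecutive blocks, whose number is bounded there by $\prod_i\binom di$; and
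- the law of large numbers of Aoun and Sert [7], which gives a true limit for independent, identically distributed invertible factors under a moment condition.

This letter replaces the upper limit by a limit distribution, without any independence assumption, and gives a sharp bound on the mass of the true exponent. It also shows that the number of simultaneous window lengths required is of order $d^2$. To my knowledge, these results are new.

Matrices may be complex, $\|\cdot\|$ is the Euclidean or operator norm, and $\rho$ is the spectral radius. Density means natural density in $\mathbb N$.

## II. Background on Weight-Update Systems and Their Exponents

An IPLNA has the output $\mathbf w^T\mathbf g(\mathbf x)$. Let the rows of $\mathbf G(k)$ be the feature vectors of a batch with targets $\mathbf y(k)$. A gradient step with a scalar or matrix learning rate $\boldsymbol\eta(k)$ is

$$\mathbf w(k+1)=\big(\mathbf I-\boldsymbol\eta(k)\mathbf G(k)^T\mathbf G(k)\big)\mathbf w(k)+\boldsymbol\eta(k)\mathbf G(k)^T\mathbf y(k).\tag{1}$$

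This rule and its momentum variants, including ADAM [1], have the form

$$\boldsymbol\xi(k+1)=\mathbf A(k)\boldsymbol\xi(k)+\mathbf B(k)\mathbf u(k)\tag{2}$$

with a $d\times d$ LMD $\mathbf A(k)$. The product $\boldsymbol\Phi(j,i)=\mathbf A(j-1)\cdots\mathbf A(i)$ is called a *window* of length $j-i$.

***Definition 1:*** The LMD sequence is *ergodic* if $\mathbf A(k)=\mathbf A(T^k\omega)$, where $T$ is an invertible ergodic measure-preserving map of a standard probability space $(\Omega,\mu)$ and $\mathbb E\log^+\|\mathbf A\|<\infty$. Its Lyapunov exponents are $\lambda=\lambda_1\ge\dots\ge\lambda_d\ge-\infty$. We assume $\lambda>-\infty$ and denote its multiplicity by $r$. □

One-sided stationary ergodic sequences are covered through their two-sided extensions. The LMDs need not be invertible.

We use the multiplicative ergodic theorem in its semi-invertible form [8]. Almost surely (a.s.) there is a measurable splitting $\mathbb C^d=\bigoplus_\chi U_\chi(\omega)$ over the distinct exponents, with $\dim U_\chi$ equal to the multiplicity of $\chi$. It satisfies $\mathbf A(0)U_\chi(\omega)\subset U_\chi(T\omega)$, and $\frac1n\log\|\boldsymbol\Phi(n,0)\mathbf z\|\to\chi$ uniformly over unit vectors $\mathbf z\in U_\chi(\omega)$. The exponents of the exterior power $\wedge^k\mathbf A$ are the sums of $k$ of the $\lambda_i$.

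Fix a finite $\chi$. Let the columns of $\mathbf P(\omega)$ be a measurable orthonormal basis of $U_\chi(\omega)$. Write the projection onto $U_\chi$ along the other spaces as $\mathbf P\mathbf Q$, so that $\mathbf Q\mathbf P=\mathbf I$. Define the invertible matrix $\mathbf R$ by $\mathbf A(0)\mathbf P(\omega)=e^\chi\mathbf P(T\omega)\mathbf R(\omega)$. With $\mathbf P_n=\mathbf P(T^n\omega)$, $\mathbf Q_n=\mathbf Q(T^n\omega)$ and $\mathbf R_n=\mathbf R(T^{n-1}\omega)\cdots\mathbf R(\omega)$, we obtain

$$\boldsymbol\Phi(j,i)\mathbf P_i\mathbf Q_i=e^{\chi(j-i)}\,\mathbf P_j\mathbf R_j\mathbf R_i^{-1}\mathbf Q_i,\qquad\|\mathbf R_n^{\pm1}\|=e^{o(n)}.\tag{3}$$

For $\chi=\lambda$, there are also $\delta>0$ and, a.s., numbers $M_i=e^{o(i)}$ such that (see Appendix)

$$\|\mathbf Q_i\|\le M_i,\qquad\|\boldsymbol\Phi(j,i)(\mathbf I-\mathbf P_i\mathbf Q_i)\|\le M_i\,e^{(\lambda-\delta)(j-i)}\quad(j\ge i\ge0).\tag{4}$$

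## III. Density of Revealing Window Lengths

This section states the main result, proves a lemma on exponentially small matrix coefficients, and derives the result from it.

***Theorem 1:*** Let the LMD sequence be ergodic. Let the finite set $\Sigma$ consist of $-\infty$ and the arithmetic means of the nonempty subfamilies of $\lambda_1,\dots,\lambda_d$. Almost surely, $\mathbb N$ splits into a set of density zero and sets $N_s$, $s\in\Sigma$, each of which has a density, such that

$$\tfrac1n\log\rho\big(\boldsymbol\Phi(n,0)\big)\to s\qquad(n\to\infty,\ n\in N_s).\tag{5}$$

The density $D(\omega)$ of $N_\lambda$ satisfies

$$\mathbb E[1/D]\le rd.\tag{6}$$

In particular, $D>0$ a.s. and $\mathbb E D\ge1/(rd)\ge1/d^2$. □

The difficulty is that a trace can be exponentially smaller than expected without being zero. The following lemma shows that this happens with density zero. Its use of invariant finite families follows the idea of Zimmer's algebraic hull [9], and part (a) resembles the cluster frequencies of Lyons and Schramm [10].

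***Lemma 1:*** Let $E$ be a finite-dimensional normed space, and let $\mathbf C:\Omega\to GL(E)$ and $\mathbf v:\Omega\to E$ be measurable. Define $\mathbf C_n$, $n\in\mathbb Z$, by $\mathbf C_0=\mathbf I$ and $\mathbf C_{n+1}=\mathbf C(T^n\omega)\mathbf C_n$. Assume that $\|\mathbf C_n\|\le e^{o(n)}$ a.s. as $n\to+\infty$. Then there is a measurable subspace $F(\omega)\ni\mathbf v(\omega)$ such that

$$\mathbf v_n=\mathbf C_n^{-1}\mathbf v(T^n\omega),\qquad F_n=\mathbf C_n^{-1}F(T^n\omega)$$

a.s. have the following properties.

(a) Each set $\{n\in\mathbb N:F_n=V\}$ has a density $\pi_\omega(V)$, and $\sum_V\pi_\omega(V)=1$.

(b) For every linear functional $\psi$ on $E$ and every $\varepsilon>0$, the set $\{n\in\mathbb N:\psi|_{F_n}\ne0,\ |\psi(\mathbf v_n)|<e^{-\varepsilon n}\}$ has density zero. □

***Proof:*** *Step 1 (choice of $F$).* An *invariant family* is a measurable assignment of a finite set $\mathcal F(\omega)$ of subspaces with $\mathbf C(\omega)\mathcal F(\omega)=\mathcal F(T\omega)$ a.s. Its cardinality is a.s. constant by ergodicity. Call it *closed* if it contains $E$ and is closed under intersection. Any two invariant families lie in a common closed one.

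For a closed family, let $F_{\mathcal F}(\omega)$ be its smallest member containing $\mathbf v(\omega)$. Choose closed families $\mathcal F^1\subset\mathcal F^2\subset\cdots$ along which $\mathbb E\dim F_{\mathcal F}$ tends to its infimum. The spaces $F_{\mathcal F^i}(\omega)$ decrease, so they are eventually equal to some $F(\omega)$. For every invariant family $\mathcal G$, a.s.

$$V\in\mathcal G(\omega),\ \ \mathbf v(\omega)\in V\quad\Longrightarrow\quad F(\omega)\subset V.\tag{7}$$

Otherwise, adjoining $\mathcal G$ to the $\mathcal F^i$ would bring the expected dimension below the infimum. The sets $\Omega_i=\{\omega:F(\omega)\in\mathcal F^i(\omega)\}$ increase to a set of full measure.

*Step 2 (proof of (a)).* The map $(\omega,V)\mapsto(T\omega,\mathbf C(\omega)V)$ preserves the finite measure on $\{(\omega,V):V\in\mathcal F^i(\omega)\}$ given by $\mu$ and counting in the fibers. Apply Birkhoff's theorem to the indicator of $V=F(\omega)$. It shows that $\pi_\omega(V)$ exists for every $V\in\mathcal F^i(\omega)$. These densities add up to the frequency of visits to $\Omega_i$, which is $\mu(\Omega_i)\to1$. This proves (a).

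*Step 3 (local spanning).* For $S\subset\mathbb N$ and $K\in\mathbb N$, put

$$S^K=\big\{n\in S:\ F_n\not\subset\operatorname{span}\{\mathbf v_j:j\in S,\ |j-n|\le K\}\big\}.$$

We claim that a.s., for *every* $S$, the upper density of $S^K$ tends to zero as $K\to\infty$.

For finite $J\subset\mathbb Z$, let $Y_J$ be the set of $\omega$ with $F(\omega)\not\subset\operatorname{span}\{\mathbf v_j(\omega):j\in J\}$. Code points by their membership in a countable, separating, $T$-invariant collection of measurable sets that includes all $Y_J$. We may then assume that $\Omega$ is compact metric, $T$ is a homeomorphism, and all $Y_J$ are clopen. Fix $\omega$ whose empirical measures converge weakly to $\mu$.

Suppose the claim fails for some $S$. Since $S^K$ decreases with $K$, there are $\theta>0$ and $L_K\to\infty$ with $|S^K\cap[1,L_K]|\ge\theta L_K$. Let $\nu$ be a weak limit point of

$$\frac1{L_K}\sum_{n=1}^{L_K}\delta_{(T^n\omega,\ S-n)}\quad\text{on }\Omega\times2^{\mathbb Z}.$$

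It is invariant under $(\omega',S')\mapsto(T\omega',S'-1)$, and its first marginal is $\mu$. For every $K$, it gives mass at least $\theta$ to the clopen set $\{0\in S',\ \omega'\in Y_{S'\cap[-K,K]}\}$. Hence, with $\nu$-probability at least $\theta$,

$$0\in S'\quad\text{and}\quad F(\omega')\not\subset V(\omega',S'):=\operatorname{span}\{\mathbf v_j(\omega'):j\in S'\}.\tag{8}$$

Given $\omega'$, the space $V$ has only countably many possible values, because finitely many $\mathbf v_j(\omega')$ span it. Its conditional law $\nu_{\omega'}$ is therefore purely atomic. Further, $V(T\omega',S'-1)=\mathbf C(\omega')V(\omega',S')$. As $T$ is invertible, uniqueness of conditional laws gives $\nu_{T\omega'}=\mathbf C(\omega')_*\nu_{\omega'}$ a.s.

For each $m$, the atoms of mass at least $1/m$ thus form an invariant family, and $V$ a.s. belongs to one of these families. When $0\in S'$, the space $V$ contains $\mathbf v(\omega')$, so it contains $F(\omega')$ by (7). This contradicts (8).

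*Step 4 (proof of (b)).* Take $S=\{n:|\psi(\mathbf v_n)|<e^{-\varepsilon n}\}$ and fix $K,M,i\in\mathbb N$. There is a finite measurable $\kappa_K(\omega)$ with the following property. For each $J\subset[-K,K]$, every $\mathbf z\in\operatorname{span}\{\mathbf v_j:j\in J\}$ equals $\sum_{j\in J}c_j\mathbf v_j$ with $\sum|c_j|\le\kappa_K(\omega)\|\mathbf z\|$.

Consider $n\in S\setminus S^K$ with $\kappa_K(T^n\omega)\le M$ and $T^n\omega\in\Omega_i$. For $\mathbf z\in F_n$, expand $\mathbf C_n\mathbf z$ at the point $T^n\omega$ with $J=(S-n)\cap[-K,K]$, and apply $\mathbf C_n^{-1}$. This gives $\mathbf z=\sum_{j\in J}c_j\mathbf v_{n+j}$ with $\sum|c_j|\le M\|\mathbf C_n\|\|\mathbf z\|$. Therefore,

$$\big\|\psi|_{F_n}\big\|\le M\,\|\mathbf C_n\|\,e^{-\varepsilon(n-K)}\to0.$$

But $F_n$ belongs to the fixed finite set $\mathcal F^i(\omega)$, so $\psi|_{F_n}=0$ for all large such $n$. By Step 3 and Birkhoff's theorem, the remaining $n\in S$ have arbitrarily small upper density when first $K$ and then $M,i$ are large. ∎

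***Proof of Theorem 1:*** Put $t_k(n)=\operatorname{tr}\wedge^k\boldsymbol\Phi(n,0)$. Up to sign, these are the coefficients of the characteristic polynomial, so

$$\tfrac1d\max_k|t_k(n)|^{1/k}\le\rho\big(\boldsymbol\Phi(n,0)\big)\le2\max_k|t_k(n)|^{1/k}.\tag{9}$$

For each $k\le d$ and each finite exponent $\chi$ of $\wedge^k\mathbf A$, take the matrices $\mathbf P,\mathbf Q,\mathbf R$ of Section II. On the space $E_{k,\chi}$ of matrices with the shape of $\mathbf P$, set

$$\mathbf v=\mathbf P,\qquad\mathbf C\mathbf Z=\mathbf Z\mathbf R^{-1},\qquad\psi^\omega_{k,\chi}(\mathbf Z)=\operatorname{tr}\big(\mathbf Q(\omega)\mathbf Z\big).$$

Apply Lemma 1 to the direct sum $E$ of these spaces. The components of $\mathbf v_n$ are the matrices $\mathbf P_n\mathbf R_n$. By (3), $\|\mathbf v_n\|=e^{o(n)}$ and

$$t_k(n)=\sum_\chi e^{\chi n}\psi^\omega_{k,\chi}(\mathbf v_n)+\text{a term that decays faster than every exponential}.\tag{10}$$

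If a functional in (10) vanishes on $F_n$, its term is zero. Along the other $n$, its value at $\mathbf v_n$ has modulus $e^{o(n)}$ outside a set of density zero. This follows from (b) by a diagonal argument over $\varepsilon\to0$. Define

$$s(V)=\max\{\chi/k:\ \psi^\omega_{k,\chi}|_V\ne0\},\qquad\max\emptyset=-\infty.$$

By (9) and (10), the limit (5) holds on $\{n:s(F_n)=s\}$ after a set of density zero is removed. These sets have densities by (a), because the $\pi_\omega(V)$ sum to one.

It remains to prove (6). Let $\mathrm{pr}$ project $E$ onto $E_{1,\lambda}$, which has dimension $rd$. Fix a typical $\omega$ and put $\phi_n=\psi^{T^n\omega}_{1,\lambda}\circ\mathbf C_n$. This functional factors through $\mathrm{pr}$. It is nonzero on $F_n$, since $\phi_n(\mathbf v_n)=\operatorname{tr}(\mathbf Q_n\mathbf P_n)=r$. From $F_j(T^n\omega)=\mathbf C_nF_{j+n}(\omega)$, we obtain

$$D(T^n\omega)\ge\pi_\omega\{V:\phi_n|_V\ne0\}.\tag{11}$$

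Draw $V_1,V_2,\dots$ independently from $\pi_\omega$, and define

$$h(V)=\sum_{j\ge0}\Pr\big[\mathrm{pr}\,V\not\subset\mathrm{pr}(V_1+\dots+V_j)\big].$$

Then $\sum_V\pi_\omega(V)h(V)$ is the expected number of strict increases in the chain $\mathrm{pr}(V_1+\dots+V_j)$. It is therefore at most $rd$.

If $\phi_n$ vanishes on $V_1,\dots,V_j$, then $\mathrm{pr}\,F_n\not\subset\mathrm{pr}(V_1+\dots+V_j)$. So (11) yields

$$h(F_n)\ge\sum_{j\ge0}\big(1-D(T^n\omega)\big)^j=1/D(T^n\omega).$$

Truncate both sides at $M$ and average over $n$. Birkhoff's theorem and (a) give

$$\mathbb E\min(M,1/D)\le\sum_V\pi_\omega(V)\min\big(M,h(V)\big)\le rd.$$

Letting $M\to\infty$ proves (6). ∎

## IV. Number and Choice of Window Lengths

The set $N_\lambda$ depends on the system. The next result uses lengths chosen in advance. Its proof is a trace version of the triangular independence argument in [6].

***Theorem 2:*** For an ergodic LMD sequence and any integer $m\ge rd$, a.s.

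$$\lim_{p\to\infty}\ \max_{0\le a<b\le m}\ \frac{\log\rho\big(\boldsymbol\Phi(bp,ap)\big)}{(b-a)p}=\lambda.\tag{12}$$

The same holds with $|\operatorname{tr}|$ in place of $\rho$. □

***Proof:*** Take $\chi=\lambda$. By (3) and (4), $\|\boldsymbol\Phi(bp,ap)\|\le e^{\lambda(b-a)p+o(p)}$, which gives the upper bound. For $0\le a,b\le m$, put

$$\Theta_{ab}=\operatorname{tr}\big(\mathbf R_{ap}^{-1}\mathbf Q_{ap}\cdot\mathbf P_{bp}\mathbf R_{bp}\big).$$

These entries pair $r\times d$ matrices with $d\times r$ matrices. Hence $\operatorname{rank}\boldsymbol\Theta\le rd$ and $\det\boldsymbol\Theta=0$.

The diagonal entries equal $r$, and all entries have modulus at most $e^{o(p)}$. The identity permutation contributes $r^{m+1}$ to the determinant. Every other permutation uses an entry above the diagonal. Thus $\max_{a<b}|\Theta_{ab}|\ge e^{-o(p)}$. For $a<b$, (3) and (4) give

$$\operatorname{tr}\boldsymbol\Phi(bp,ap)=e^{\lambda(b-a)p}\big(\Theta_{ab}+O(e^{-\delta p/2})\big).$$

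Since $|\operatorname{tr}|\le d\rho$, both claims follow. ∎

Stationarity can now be dropped.

***Corollary:*** For any bounded sequence $\mathbf A(k)$, $k\ge0$, let $\beta=\lim_n\frac1n\log\sup_k\|\boldsymbol\Phi(k+n,k)\|$. Then

$$\lim_{p\to\infty}\ \max_{\ell\in\{p,2p,\dots,d^2p\}}\ \sup_k\ \rho\big(\boldsymbol\Phi(k+\ell,k)\big)^{1/\ell}=e^\beta.\quad\square\tag{13}$$

***Proof:*** The upper bound follows from $\rho\le\|\cdot\|$, so assume $\beta>-\infty$. The shifts of the sequence have compact closure in the product topology. For a continuous matrix cocycle over a compact metric system, the uniform growth exponent is the top Lyapunov exponent of some ergodic measure [11, Appendix A]. Apply Theorem 2 to that measure with $m=d^2$. Every window of a sequence in the closure is a limit of equally long windows of the original sequence, and $\rho$ is continuous. ∎

A cyclic permutation of coordinates hides growth from all but one length in $d$. The next theorem shows that noncommuting blocks hide much more, and that the constant $rd$ is exact.

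***Theorem 3:*** Let $r=1$, or let $r$ be an odd prime with $2r\mid d$. There are finite-valued ergodic LMD sequences, with $\lambda=\beta=\log2$ of multiplicity $r$, as follows.

(a) For one such sequence, $D=1/(rd)$ a.s., and (12) fails for $m=rd-1$.

(b) Given any sets $\mathcal L_1,\mathcal L_2,\dots\subset\mathbb N$, each with fewer than $rd/2$ elements, there is such a sequence for which, for infinitely many $p$, every window with length in $\mathcal L_p$ is nilpotent. □

***Proof:*** We first construct $N=rd$ pairs of matrices $\mathbf P^c$ (of size $d\times r$) and $\mathbf Q^c$ (of size $r\times d$) with

$$\mathbf Q^c\mathbf P^c=\mathbf I,\qquad\mathbf Q^c\mathbf P^{c'}\text{ nilpotent for }c\ne c'.\tag{14}$$

For $r=1$, take the coordinate vectors and their transposes. For an odd prime $r$, it suffices to treat $d=2r$, because copies placed in disjoint coordinate blocks have zero cross products.

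Let $\zeta=e^{2\pi i/r}$. Let $\mathbf X,\mathbf Z$ be the $r\times r$ shift and clock matrices, so $\mathbf X^r=\mathbf Z^r=\mathbf I$ and $\mathbf Z\mathbf X=\zeta\mathbf X\mathbf Z$. For $a\in\mathbb F_r^2$, put $\mathbf W_a=\mathbf X^{a_1}\mathbf Z^{a_2}$. Then

$$\mathbf W_a\mathbf W_b=\zeta^{a_2b_1-a_1b_2}\,\mathbf W_b\mathbf W_a,\qquad\mathbf W_a^r=\mathbf I,\tag{15}$$

where the last identity uses that $r$ is odd. Fix a nonsquare $\tau\in\mathbb F_r$ and put $a^*=(\tau a_2,a_1)$. For the $2r^2$ labels $(a,\sigma)\in\mathbb F_r^2\times\{0,1\}$, define

$$\mathbf P^{(a,\sigma)}=\begin{bmatrix}\mathbf W_a\\ \zeta^\sigma\mathbf W_{a^*}\end{bmatrix},\qquad\mathbf Q^{(a,\sigma)}=\frac{\begin{bmatrix}\mathbf W_a^{-1}&-\zeta^{\sigma-1}\mathbf W_{a^*}^{-1}\end{bmatrix}}{1-\zeta^{2\sigma-1}}.$$

Multiplication gives

$$\mathbf Q^{(a,\sigma)}\mathbf P^{(b,\sigma')}=\frac{\mathbf S_1-\mathbf S_2}{1-\zeta^{2\sigma-1}},\qquad\mathbf S_1=\mathbf W_a^{-1}\mathbf W_b,\quad\mathbf S_2=\zeta^{\sigma+\sigma'-1}\mathbf W_{a^*}^{-1}\mathbf W_{b^*}.$$

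For $a=b$, this is $\mathbf I$ if $\sigma=\sigma'$ and $\mathbf 0$ otherwise.

For $z=b-a\ne0$, the matrices $\mathbf S_1,\mathbf S_2$ equal $\mathbf W_z,\mathbf W_{z^*}$ up to powers of $\zeta$. By (15), $\mathbf S_1\mathbf S_2=\zeta^{\tau z_2^2-z_1^2}\mathbf S_2\mathbf S_1$. The factor is a primitive $r$-th root of unity, because $\tau$ is a nonsquare. For matrices that commute up to such a factor, all mixed terms in the $r$-th power of their sum cancel (Potter's identity [12]). Hence

$$(\mathbf S_1-\mathbf S_2)^r=\mathbf S_1^r+(-\mathbf S_2)^r=\mathbf I-\mathbf I=\mathbf 0,$$

which proves (14).

Number the labels by $0,\dots,N-1$. For a label sequence $c(k)$, set $\mathbf A(k)=2\mathbf P^{c(k+1)}\mathbf Q^{c(k)}$. Then, for $j>i$,

$$\boldsymbol\Phi(j,i)=2^{j-i}\mathbf P^{c(j)}\mathbf Q^{c(i)},\qquad\rho\big(\boldsymbol\Phi(j,i)\big)=\begin{cases}2^{j-i},&c(i)=c(j),\\0,&c(i)\ne c(j).\end{cases}\tag{16}$$

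Each window has exactly $r$ nonzero singular values, all comparable to $2^{j-i}$. This gives the stated exponent and multiplicity.

For (a), take $c(k)=k+\omega\bmod N$ with uniform $\omega$. Only lengths divisible by $N$ have nonzero spectral radius, so $D=1/N$. If $p$ is coprime to $N$, none of $p,\dots,(N-1)p$ is such a length.

For (b), consider the $\alpha\in[0,1)$ with $\operatorname{dist}(\ell\alpha,\mathbb Z)\ge1/N$ for all $\ell\in\mathcal L_p$. They have measure at least $1-2|\mathcal L_p|/N\ge1/N$. By the reverse Fatou lemma, some irrational $\alpha$ has this property for infinitely many $p$. Take $c(k)=\lfloor N\{\omega+k\alpha\}\rfloor$, where $\omega$ is uniform in $[0,1)$ and braces denote the fractional part. Equal labels at distance $\ell$ force $\operatorname{dist}(\ell\alpha,\mathbb Z)<1/N$, so (16) gives the claim. ∎

For general $d$, choose a prime $r\le d/2$ with $r\sim d/2$ and pad the $2r$-dimensional example with zeros. Then no choice of fewer than $(\frac14-o(1))d^2$ lengths can replace the $d^2$ lengths in (13). Separating real and imaginary parts gives $(\frac1{16}-o(1))d^2$ for real LMDs.

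Finally, consider an infinite list of admissible lengths.

***Definition 2:*** A set $\mathcal L\subset\mathbb N$ is a *set of recurrence* [13] if, in every invertible probability-preserving system, every set $Y$ of positive measure satisfies $\mu(Y\cap T^{-\ell}Y)>0$ for some $\ell\in\mathcal L$. □

***Theorem 4:*** An infinite set $\mathcal L\subset\mathbb N$ satisfies

$$\limsup_{\ell\in\mathcal L,\ \ell\to\infty}\tfrac1\ell\log\rho\big(\boldsymbol\Phi(\ell,0)\big)=\lambda\quad\text{a.s.}\tag{17}$$

for every ergodic LMD sequence if and only if it is a set of recurrence. □

***Proof:*** (sufficiency adapts the return argument of [4], [5]): Let $\mathcal L$ be a set of recurrence. Only the lower bound needs proof. Since $\rho(\wedge^r\boldsymbol\Phi)\le\rho(\boldsymbol\Phi)^r$, we may pass to $\wedge^r\mathbf A$ and assume $r=1$.

Partition $\Omega$ into countably many measurable sets $Y$ on which $\mathbf Q$ varies by at most $1/2$. If $\omega,T^\ell\omega\in Y$, then

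$$|\mathbf Q_0\mathbf P_\ell-1|=|(\mathbf Q_0-\mathbf Q_\ell)\mathbf P_\ell|\le\tfrac12.$$

Along such $\ell$, (3) and (4) give $|\operatorname{tr}\boldsymbol\Phi(\ell,0)|=e^{\lambda\ell+o(\ell)}$.

Let $Y'$ consist of the points of $Y$ with no return to $Y$ at any $\ell\in\mathcal L$, $\ell\ge M$. In the product with the rotation of $\mathbb Z/M\mathbb Z$, the set $Y'\times\{0\}$ has no return at any $\ell\in\mathcal L$. So $Y'$ is null. Almost every point thus has infinitely many returns in $\mathcal L$, and (17) follows.

Conversely, let $\mathcal L$ not be a set of recurrence. By ergodic decomposition, some ergodic system has a set $Y$ of positive measure with $\mu(Y\cap T^{-\ell}Y)=0$ for all $\ell\in\mathcal L$. Use (16) with $r=1$, $d=2$ and $c(k)=1_Y(T^k\omega)$. Then $\lambda=\log2$, whereas the left side of (17) is $-\infty$ a.s. on $Y$. ∎

## V. Consequences for Real-Time Monitoring

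The Corollary needs only bounded LMDs, so it also covers learning rates that depend on the past weights. The limit (13) is below 1 exactly when $\|\boldsymbol\Phi(j,i)\|\le Mq^{j-i}$ for some $M$ and $q<1$. In that case,

$$\|\boldsymbol\xi(k)\|\le Mq^k\|\boldsymbol\xi(0)\|+\frac M{1-q}\sup_i\|\mathbf B(i)\mathbf u(i)\|.\tag{18}$$

For bounded $\mathbf B$, this gives the input-to-state and bounded-input bounded-state stability sought in [1]. The test is asymptotic, and the required size of $p$ depends on the system.

For an ergodic system with $\lambda>0$, let $f_\ell$ be the long-run fraction of windows of length $\ell$ whose spectral radius exceeds 1. Birkhoff's theorem, Fatou's lemma and (6) give

$$\liminf_{L\to\infty}\frac1L\sum_{\ell\le L}f_\ell\ge\frac1{rd}.\tag{19}$$

A randomly chosen long window therefore has a guaranteed chance of raising the alarm, however small $\lambda>0$ is. A convenient deterministic choice may have none. For instance, the powers of two contain no multiple of 3 and so fail by Theorem 4, whereas the squares form a set of recurrence [13] and succeed.

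The quadratic obstruction occurs within gradient learning itself. For each odd prime $r$, the Appendix realizes it by rule (1) with $d=8r$ real weights, zero targets, and finitely many batches and positive definite learning-rate matrices. The weights grow like $2^k$. Yet, for any prescribed sets $\mathcal L_p$ of fewer than $d^2/64$ lengths each, the batches can be ordered so that, for infinitely many $p$, no monitored spectral radius exceeds 1.

## VI. Conclusions

The spectral radii of an ergodic weight-update system reveal its true exponent on a set of window lengths that has a positive density $D$. The bound $\mathbb E[1/D]\le rd$ is attained for $r=1$ and for every odd prime $r$ with $2r\mid d$. An asymptotically correct monitor needs on the order of $d^2$ simultaneous lengths, and the lengths $p,2p,\dots,d^2p$ always suffice. The best constant in front of $d^2$ remains open.

## Appendix

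*Derivation of (4).* Let $f$ be finite and measurable, with $(f-f\circ T)^+$ integrable. Then $f(T^n\omega)=o(n)$ a.s. Indeed, the Birkhoff averages $(f-f\circ T^n)/n$ converge a.s. in $[-\infty,\infty)$, and they tend to zero in probability.

First take $f=\log\|\mathbf Q\|$. Invariance of the splitting gives $\mathbf Q_1\mathbf A(0)=e^\lambda\mathbf R\mathbf Q_0$, so

$$f-f\circ T\le\log\big(e^{-\lambda}\|\mathbf R^{-1}\|\,\|\mathbf A(0)\|\big).$$

Here $\|\mathbf R\|\le e^{-\lambda}\|\mathbf A(0)\|$ and $\|\mathbf R^{-1}\|\le\|\mathbf R\|^{r-1}/|\det\mathbf R|$. The function $\log|\det\mathbf R|$ is integrable, because its positive part is integrable and its Birkhoff averages tend to zero by (3). Hence $\|\mathbf Q_i\|=e^{o(i)}$.

The second estimate is trivial for $r=d$. Otherwise, choose $\delta>0$ with $\lambda-\delta>\lambda_{r+1}$, and take

$$f=\log\sup_{n\ge0}e^{-(\lambda-\delta)n}\big\|\boldsymbol\Phi(n,0)|_{\ker\mathbf Q_0}\big\|.$$

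This function is finite and nonnegative, and $f-f\circ T\le\log^+\big(e^{\delta-\lambda}\|\mathbf A(0)\|\big)$. Thus (4) holds with $M_i=(1+\|\mathbf Q_i\|)\,e^{f(T^i\omega)}$.

*Realization by rule (1).* Let $\mathbf M(k)$ be the real $4r\times4r$ form of the LMDs in (16), built in complex dimension $2r$. Split the $8r$ weights into two halves. For even $k$, take

$$\mathbf G=\begin{bmatrix}-\mathbf M(k)&\mathbf I\end{bmatrix},\qquad\boldsymbol\eta=(\mathbf H^T\mathbf H)^{-1},\qquad\mathbf H=\begin{bmatrix}\mathbf I&\mathbf 0\\-\mathbf M(k)&\mathbf I\end{bmatrix}.$$

Since $\mathbf G=[\mathbf 0\ \ \mathbf I]\,\mathbf H$, we have $\boldsymbol\eta\mathbf G^T=[\mathbf 0\ \ \mathbf I]^T$, and so

$$\mathbf I-\boldsymbol\eta\mathbf G^T\mathbf G=\begin{bmatrix}\mathbf I&\mathbf 0\\\mathbf M(k)&\mathbf 0\end{bmatrix}.$$

For odd $k$, exchange the halves. Each step overwrites one half by $\mathbf M(k)$ times the other, so generic initial weights grow like $2^k$.

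A window of length $\ell$ depends only on the half that is read first. Its diagonal block on that half is the window of the $\mathbf M(k)$ of length $2\lfloor\ell/2\rfloor$, so the two windows have the same spectral radius. This radius is 1 for $\ell=1$. Applying Theorem 3(b) to the sets $\{2\lfloor\ell/2\rfloor:\ell\in\mathcal L_p,\ \ell\ge2\}$, which have fewer than $r^2$ elements, proves the claim of Section V.
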